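\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}

\title{Worst-case large deviations of the least squares estimator\\
in bi-Lipschitz regression with noise generated by i.i.d.\ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear regression in continuous time with a $q$-dimensional parameter. The regression function is bi-Lipschitz as a map into $L_2$, and the noise is a bounded linear image of independent copies of a random variable $\xi$. For every law of $\xi$ we determine the worst-case probability of a large deviation of the least squares estimator, up to constant factors in the probability and in the size of the deviation. It follows that the estimator is consistent in all such models with growing normalization if and only if $E\xi=0$, $E\xi^2<\infty$, and $P\{|\xi|>y\}$ is $O(y^{-q})$ when $q\ge3$ and $O(y^{-2}/\ln y)$ when $q=2$. We also give a criterion of uniform tightness for bi-H\"older regression functions, and describe the standardized laws for which the It\^o--Nisio series converges locally uniformly in every orthonormal basis.
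\end{abstract}

\section{Introduction}

A tail bound for the normed error of an estimator gives its consistency, its rate of convergence and bounds for its moments. A general method of proving such bounds is due to Ibragimov and Has'minskii \cite{IH}. For the least squares estimator (l.s.e.) in nonlinear regression, Ivanov \cite{Iv} obtained a power bound for a scalar parameter under a two-sided Lipschitz condition on the regression function. Prakasa Rao \cite{PR} found an exponential bound for Gaussian errors. Sieders and Dzhaparidze \cite{SD} treated vector parameters with pre-Gaussian and sub-Gaussian errors, and Hu \cite{Hu} extended the power bound to dependent errors. Our starting point is the paper of Ivanov and Orlovskyi \cite{IO}, who proved a Gaussian-type bound in continuous time for jointly strictly sub-Gaussian noise. Their non-Gaussian example of such noise is a filtered It\^o--Nisio series with i.i.d.\ coefficients.

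These are upper bounds for particular classes of laws. For a parameter of dimension $q$, the standard chaining argument needs a moment of order $p\ge2$ with $p>q$. Theorems that use only two moments, such as those of Wu \cite{Wu} and of Pollard and Radchenko \cite{PoRa}, put further conditions on the regression function. So one would like to know the true tail of the l.s.e.\ for a given law, and whether the number of moments must really grow with $q$. We answer both questions, in the worst case over regression functions that satisfy Ivanov's condition. The closest results known to us are those of Han and Wellner \cite{HW} and of Kuchibhotla and Patra \cite{KP}, who studied how heavy tails slow down the l.s.e.\ over bounded nonparametric classes with random design.

Let
\[
X(t)=a(t,\theta)+\varepsilon(t),\qquad t\in[0,T].
\]
Here $\theta$ lies in a bounded open convex set $\Theta\subset\R^q$ with closure $\Theta^c$, and $a(\cdot,\tau)\in L_2[0,T]$ for $\tau\in\Theta^c$. We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the inner product and norm of $L_2[0,T]$, and $\|\cdot\|$ for Euclidean norms.

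\begin{defin}
An l.s.e.\ $\theta_T$ is a measurable point of minimum of $Q_T(\tau)=\|X-a(\cdot,\tau)\|_T^2$ over $\Theta^c$.
\end{defin}

Fix numbers $0<c_0<c_1$, $d_0>0$ and a real random variable (r.v.) $\xi$. We use two conditions.

\medskip
{\bf R.} There is an invertible matrix $s_T$ such that for all $\tau,\tau'\in\Theta^c$
\[
c_0\|s_T(\tau-\tau')\|^2\le\|a(\cdot,\tau)-a(\cdot,\tau')\|_T^2\le c_1\|s_T(\tau-\tau')\|^2 .
\]

{\bf N.} $\varepsilon=\sum_{k=1}^n\xi_ke_k$, where $1\le n\le\infty$, the $\xi_k$ are independent copies of $\xi$, and the nonrandom functions $e_k$ satisfy
\[
\sum_k\langle g,e_k\rangle_T^2\le d_0\|g\|_T^2,\qquad g\in L_2[0,T].
\]
If $n=\infty$, the series converges in probability in $L_2[0,T]$.
\medskip

Condition {\bf R} is condition R3 of \cite{IO}. When $E\xi=0$ and $E\xi^2=1$, the inequality in {\bf N} is their condition N2(ii). Condition {\bf N} covers their series example, but we do not treat general jointly strictly sub-Gaussian noise. The classical model $X_k=a_k(\theta)+\sqrt{d_0}\,\xi_k$, $k\le n$, is the case in which $T=n$, $e_k=\sqrt{d_0}\,1_{(k-1,k]}$ and $a(t,\tau)=a_k(\tau)$ on $(k-1,k]$. We call it the \emph{discrete model}.

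The object of our study is
\[
\Pi_n(R)=\sup P\{\|s_T(\theta_T-\theta)\|\ge R\},\qquad R>0.
\]
The supremum is over all $T,\Theta,\theta,a,s_T,(e_k)$ that satisfy {\bf R} and {\bf N}, and all choices of the l.s.e. The numbers $q,n,c_0,c_1,d_0$ and the law of $\xi$ are kept fixed. For $y\ge1$ put
\[
w(y)=\begin{cases}y^2,&q=1,\\ y^2\ln(ey),&q=2,\\ y^q,&q\ge3.\end{cases}
\]
For finite $n$ and $x>0$ let
\[
L_n(x)=\sup_{b\in\R^n,\ \|b\|\le1}P\Big\{\Big|\sum_kb_k\xi_k\Big|>x\Big\},\qquad
J_n(x)=\sup_{y\ge1,\ w(y)\le n}w(y)P\{|\xi|>xy\},
\]
and let $L_\infty=\sup_nL_n$, $J_\infty=\sup_nJ_n$.

Our main result is that, for every law of $\xi$ and all $n\ge2q$, the function $\Pi_n$ agrees with $\min\{1,L_n+J_n\}$ up to constant factors in its value and its argument. The constants do not depend on the law or on $n$. The term $L_n$ is already present in linear regression with one parameter. The term $J_n$ is the whole cost of nonlinearity, and it comes from a single large $\xi_k$.

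Section \ref{s2} proves this result and a version of it whose constants do not depend on $q$. Section \ref{s3} derives the consistency criterion and the worst-case rate for power tails, and treats stationary noise. Section \ref{s4} deals with bi-H\"older regression functions and the It\^o--Nisio series. All our lower bounds for estimation concern the l.s.e.\ only, and we do not seek the best constants.

\section{Large deviations in models with an arbitrary law of the coefficients}\label{s2}

In this section $c$ and $C$ are positive absolute constants that may change from line to line. We shall use the inequalities of L\'evy and Hoffmann-J\o rgensen \cite[Propositions 2.3 and 6.7]{LT}. If $Y_1,\dots,Y_n$ are independent symmetric random vectors with sum $Y$, and $|\cdot|$ is a seminorm, then for $s,t>0$
\begin{align}
P\{\max_k|Y_k|>t\}&\le2P\{|Y|>t\},\label{levy}\\
P\{|Y|>2t+s\}&\le4P\{|Y|>t\}^2+P\{\max_k|Y_k|>s\}.\label{hj}
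\end{align}

The first lemma replaces chaining. Its hypotheses are akin to the local conditions of Andersen, Gin\'e, Ossiander and Zinn \cite{AGOZ}, but they involve one level $x$ only and no moments.

\begin{lemma}\label{l1}
Let $(U,d)$ be a finite metric space in which, for every $r>0$, a closed ball of radius $r$ contains at most $D$ points at mutual distances greater than $r/5$. For a function $f$ on $U$ put $|f|_{v,r}=\max_{d(u,v)\le r}|f(u)-f(v)|$. Let $Z_1,\dots,Z_n$ be independent random functions on $U$ with sum $S$. Suppose that for some $x>0$, $\delta\ge0$ and all $u,v\in U$, $r>0$,
\[
P\{|S(u)-S(v)|>x\,d(u,v)\}\le\delta,\qquad P\{\max_k|Z_k|_{v,r}>xr\}\le\delta .
\]
Then $P\{|S|_{v,r}>5xr\}\le128D^2\delta$ for all $v$ and $r$.
\end{lemma}

\begin{proof}
We may assume that $128D^2\delta<1$. Let $(Z_k')$ be an independent copy of $(Z_k)$, with sum $S'$, and let $\tilde S=S-S'$. The symmetric functions $Z_k-Z_k'$ satisfy the hypotheses with $2x$ and $2\delta$. Put
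\[
m(r)=\max_vP\{|\tilde S|_{v,r}>4xr\}.
\]
In the ball with centre $v$ and radius $r$ take a maximal set of points $v_i$ at mutual distances greater than $r/5$. There are at most $D$ of them, and
\[
|\tilde S|_{v,r}\le\max_i|\tilde S(v_i)-\tilde S(v)|+\max_i|\tilde S|_{v_i,r/5}.
\]
Each term of the first maximum exceeds $2xr$ with probability at most $2\delta$. By \eqref{hj} with $t=4xr/5$ and $s=2xr/5$, each term of the second exceeds $2xr$ with probability at most $4m(r/5)^2+2\delta$. Hence
\[
m(r)\le4D\big(\delta+m(r/5)^2\big).
\]
If $m(r/5)\le8D\delta$, this gives $m(r)\le4D\delta(1+64D^2\delta)\le8D\delta$. Since $U$ is finite, $m(r)=0$ for small $r$. By induction, $m(r)\le8D\delta$ for all $r$.

On the event $\{|S|_{v,r}>5xr\}$ let $u$ be the first point at which the maximum is attained. Given $S$, we have $|S'(u)-S'(v)|\le xr$ with probability at least $1-\delta\ge1/2$. Therefore $P\{|S|_{v,r}>5xr\}\le2m(r)\le16D\delta$.
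\end{proof}

In the opposite direction we use a standard consequence of \eqref{levy}.

\begin{lemma}\label{l2}
Let $G_i$ be functions on a countable set $U$ with $h_i=\sup_U|G_i|\le1$. Let $\eta_i$ be independent r.v.'s with $P\{|\eta_i|>x\}\le1/2$. If the finite or infinite series $S=\sum_i\eta_iG_i$ converges in probability at each point, then
\[
P\{\sup_U|S|>x\}\ge\frac1{16}\min\Big\{1,\sum_iP\{h_i|\eta_i|>4x\}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\tilde\eta_i=\eta_i-\eta_i'$, where $(\eta_i')$ is an independent copy. On a finite subset of $U$, apply \eqref{levy} to the first $m$ terms of $\sum_i\tilde\eta_iG_i$ and the remainder. Letting the subset increase to $U$ and $m\to\infty$, we get
\[
P\{\sup_ih_i|\tilde\eta_i|>2x\}\le4P\{\sup_U|S|>x\}.
\]
Independent events satisfy $P(\bigcup A_i)\ge\frac12\min\{1,\sum P(A_i)\}$. It remains to note that $P\{h_i|\tilde\eta_i|>2x\}\ge\frac12P\{h_i|\eta_i|>4x\}$.
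\end{proof}

Let $K$ be the closed unit ball of $\R^q$. For finite $n$, let $\F_n$ be the set of $1$-Lipschitz maps $F=(F_1,\dots,F_n)\colon K\to\R^n$ with $F(0)=0$. We call the numbers $h_k=\max_K|F_k|\le1$ the \emph{heights} of $F$. We always extend $F$ to $\R^q$ by
\[
F(u)=F\big((2-\|u\|)_+\,u/\|u\|\big),\qquad\|u\|>1 .
\]
The extension is the composition of $F$ with a $1$-Lipschitz map of $\R^q$ onto $K$, and it vanishes outside $2K$.

The next lemma explains the function $w$. Its first part rests on the classical estimate of the capacity of a ball.

\begin{lemma}\label{l3}
{\rm(i)} For $F\in\F_n$ we have $\sum_{k:\,h_k>0}1/w(1/h_k)\le4\cdot6^q$.

{\rm(ii)} For every integer $N\ge1$ there is $F\in\F_N$ whose heights are all at least $c/w^{-1}(N)$.
\end{lemma}

\begin{proof}
(i) Let $\omega$ be the area of the unit sphere, so that $K$ has volume $\omega/q$. Almost everywhere $\sum_k\|\nabla F_k\|^2\le q$. Hence $\sum_k\int\|\nabla F_k\|^2du\le2^q\omega$.

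Choose $u_k\in K$ with $|F_k(u_k)|=h_k>0$. On any ray from $u_k$ we have $|F_k|\ge h_k/2$ at distance $h_k/2$, and $F_k=0$ at distance $3$. By the Cauchy--Schwarz inequality, for almost every unit vector $z$,
\[
\frac{h_k^2}4\le I(h_k)\int_0^3\|\nabla F_k(u_k+sz)\|^2s^{q-1}ds,\qquad I(h)=\int_{h/2}^3s^{1-q}ds .
\]
Integrating over $z$ and summing over $k$ gives $\sum_kh_k^2/I(h_k)\le4\cdot2^q$. For $q=1$, $q=2$ and $q\ge3$, the integral $I(h)$ is at most $3$, $\ln(6/h)$ and $(2/h)^{q-2}$ respectively. In each case $I(h)\le3^qh^2w(1/h)$, which proves (i).

(ii) For $q=1$ take $F_k(u)=u/\sqrt N$.

For $q\ge3$ put $y=N^{1/q}$. Take a maximal subset of $K$ that contains $0$ and has mutual distances at least $1/(2y)$. By comparison of volumes it has at least $(2y)^q\ge N+1$ points. For $N$ of its nonzero points $u_k$ put
\begin{equation}\label{bump}
F_k(u)=\big(1/(4y)-\|u-u_k\|\big)_+ .
\end{equation}
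These functions vanish at $0$ and are positive on disjoint balls. So $F\in\F_N$ and $h_k=1/(4y)$. This construction is valid for every $q$.

For $q=2$ put $m=6\lceil\sqrt N\rceil$, choose $N$ points $u_k$ of the lattice $m^{-1}\mathbb Z^2$ in $[1/2,2/3]^2$, and let
\[
F_k(u)=\frac{c}{m\sqrt{\ln m}}\,\ln\frac{1+m\|u_k\|}{1+m\|u-u_k\|}.
\]
For $u\in K$, at most $C(j+1)$ of the points satisfy $j\le m\|u-u_k\|<j+1$, and none does if $j>2m$. Hence, if $c$ is small,
\[
\sum_k\|\nabla F_k(u)\|^2=\frac{c^2}{\ln m}\sum_k(1+m\|u-u_k\|)^{-2}\le1
\]
away from the points $u_k$. Thus $F\in\F_N$, and $h_k\ge F_k(u_k)\ge c\sqrt{\ln(eN)/N}$. Finally, $w^{-1}(N)\ge\sqrt{N/\ln(eN)}$.
\end{proof}

We now reduce the statistical problem to the study of
\[
M_n(x)=\sup_{F\in\F_n}P\Big\{\max_K\Big|\sum_k\xi_kF_k\Big|>x\Big\},\qquad M_\infty=\sup_nM_n .
\]
Write
\[
\beta_0=\frac{c_0}{\sqrt{c_1d_0}},\qquad\beta_1=\frac{c_1}{\sqrt{(c_1-c_0)d_0}},\qquad\chi(u)=\Big(1-\frac2{\|u\|}\Big)_+u .
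\]
The map $\chi$ is $1$-Lipschitz, vanishes on $2K$ and maps $3K$ onto $K$.

\begin{lemma}\label{l4}
For $q<n\le\infty$ and $R>0$,
\[
\tfrac12M_{n-q}(12\beta_1R)\le\Pi_n(R)\le M_n(\beta_0R/7).
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} On the compact convex set $s_T(\Theta^c-\theta)$ put $\Delta(u)=a(\cdot,\theta+s_T^{-1}u)-a(\cdot,\theta)$. Extend $\Delta$ to $\R^q$ by composing it with the nearest-point projection onto this set. Then $\Delta$ is $\sqrt{c_1}$-Lipschitz and $\Delta(0)=0$. For $\hat u=s_T(\theta_T-\theta)$, the inequality $Q_T(\theta_T)\le Q_T(\theta)$ gives
\begin{equation}\label{basic}
2\langle\varepsilon,\Delta(\hat u)\rangle_T\ge\|\Delta(\hat u)\|_T^2\ge c_0\|\hat u\|^2 .
\end{equation}
We bring the region $\|u\|\ge R$ into $K$ by inversion. Put $z^*=z/\|z\|^2$ and
\[
\Gamma(z)=R^{-1}\|z\|^2\Delta(Rz^*),\qquad\Gamma(0)=0 .
\]
Recall that $\|z^*-v^*\|=\|z-v\|/(\|z\|\|v\|)$. So for $0<\|v\|\le\|z\|$,
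\begin{equation}\label{inv}
\|\Gamma(z)-\Gamma(v)\|_T\le\sqrt{c_1}\left(\frac{\|z\|^2-\|v\|^2}{\|z\|}+\|v\|^2\frac{\|z-v\|}{\|z\|\|v\|}\right)\le3\sqrt{c_1}\,\|z-v\| ,
\end{equation}
and the final bound also holds for $v=0$. By {\bf N}, any finite number of the functions $F_k=\langle e_k,\Gamma\rangle_T/(3\sqrt{c_1d_0})$ form a $1$-Lipschitz map that vanishes at $0$.

If $\|\hat u\|\ge R$, then $z=R\hat u^*$ lies in $K$ and $Rz^*=\hat u$. By \eqref{basic}, $\langle\varepsilon,\Gamma(z)\rangle_T\ge c_0R/2$, that is, $\sum_k\xi_kF_k(z)\ge\beta_0R/6$. This proves the bound for finite $n$. For $n=\infty$ the partial sums converge in probability uniformly on $K$, because $\Gamma$ is bounded, and the bound passes to the limit.

\emph{Lower bound.} It suffices to consider finite $n$. Take a noise for which there are orthonormal $g_1,\dots,g_n\in L_2[0,T]$ with
\begin{equation}\label{coord}
\langle\varepsilon,g_k\rangle_T=\sigma_k\xi_k,\qquad\sigma_k\ge\sigma=\sqrt{d_0/2}.
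\end{equation}
The discrete model has this property. Let $F\in\F_{n-q}$ and $G(\tau)=RF(\chi(\tau/R))$. Then $G$ is $1$-Lipschitz, $\|G\|\le R$, and $G$ vanishes on $2RK$. Let $\Theta$ be a ball about $\theta=0$ of radius at least $3R$. Put $\gamma=\sqrt{c_1-c_0}$ and
\[
a(\cdot,\tau)=\gamma\sum_{k=1}^{n-q}\frac{\sigma}{\sigma_k}G_k(\tau)g_k+\sqrt{c_0}\sum_{i=1}^q\tau_ig_{n-q+i}.
\]
Condition {\bf R} holds with $s_T$ the identity matrix. Up to a term that does not depend on $\tau$,
\[
Q_T(\tau)=c_0\|\tau-\zeta\|^2+\gamma^2\sum_k\frac{\sigma^2}{\sigma_k^2}G_k^2(\tau)-2\gamma\sigma\sum_k\xi_kG_k(\tau)
\]
for some random vector $\zeta$.

Suppose that $\|\theta_T\|<R$. Then $G$ vanishes near $\theta_T$, so $\theta_T=\zeta$. For $\|\tau\|\le3R$, the inequality $Q_T(\tau)\ge Q_T(\theta_T)$ now gives
\[
2\gamma\sigma\sum_k\xi_kG_k(\tau)\le(16c_0+\gamma^2)R^2\le16c_1R^2 .
\]
Hence $\max_K\sum_k\xi_kF_k\le12\beta_1R$. We have shown that
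\[
P\{\|\theta_T\|\ge R\}\ge P\Big\{\max_K\sum_k\xi_kF_k>12\beta_1R\Big\}.
\]
It remains to use the better of $F$ and $-F$ and to take the supremum over $F$.
\end{proof}

\begin{thm}\label{t1}
Let $H_n=L_n+J_n$. There are absolute constants $c,C>0$ such that for every law of $\xi$, all $q\ge1$, $2q\le n\le\infty$ and $R>0$,
\[
c\min\{1,H_n(C\beta_1R)\}\le\Pi_n(R)\le C^qH_n(c\beta_0R).
\]
The lower bound remains valid if the supremum in $\Pi_n$ is restricted to discrete models with infinitely differentiable $a_k$ (with any finite number of observations when $n=\infty$).
\end{thm}

\begin{proof}
We estimate $M_n$ for finite $n$. The estimates for $M_\infty$ follow by taking suprema.

Let $F\in\F_n$. We apply Lemma \ref{l1} to $Z_k=\xi_kF_k$ on a finite subset of $K$ that contains $0$. By comparison of volumes we may take $D=11^q$. The first probability in the hypotheses of that lemma is at most $L_n(x)$. To bound the second, let $h_k$ be the heights of the map $z\mapsto(F(v+rz)-F(v))/r$, which belongs to $\F_n$. The second probability is at most $\sum_kP\{h_k|\xi|>x\}$.

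A term of this sum with $w(1/h_k)\le n$ is at most $J_n(x)/w(1/h_k)$. Any other term is at most $P\{|\xi|>xw^{-1}(n)\}\le J_n(x)/n$. By Lemma \ref{l3}(i), the sum does not exceed $(1+4\cdot6^q)J_n(x)$. Letting the finite set increase to a dense subset of $K$, we obtain
\[
M_n(5x)\le C^qH_n(x).
\]
With Lemma \ref{l4} this gives the upper bound.

The maps $F(u)=u_1b$ show that $M_n\ge L_n$. We claim that, for $y\ge1$ and an integer $m\ge1$,
\begin{equation}\label{low}
M_n(x)\ge\tfrac1{32}\min\{1,w(y)L_m(Cxy)\}\qquad\text{if }m\lfloor w(y)\rfloor\le n .
\end{equation}
We may assume that $M_n(x)\le1/2$. Let $N=\lfloor w(y)\rfloor$, and take $G\in\F_N$ from Lemma \ref{l3}(ii). Its heights are at least $c/y$. For $b\in\R^m$ with $\|b\|\le1$, form independent copies $\eta_1,\dots,\eta_N$ of $\sum_kb_k\xi_k$ from disjoint groups of the $\xi_k$. Then $P\{|\eta_i|>x\}\le L_n(x)\le1/2$. The sum $\sum_i\eta_iG_i$ corresponds to the map $(b_kG_i)_{k,i}\in\F_{mN}$. So Lemma \ref{l2} gives
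\[
M_n(x)\ge\tfrac1{16}\min\{1,NP\{|\eta_1|>Cxy\}\}.
\]
Taking the supremum over $b$ proves \eqref{low}.

The case $m=1$, together with $M_n\ge L_n$, yields $M_n(x)\ge c\min\{1,H_n(Cx)\}$. We use this with $n'=n-q\ge n/2$ in place of $n$. Splitting a sum into two parts shows that $L_n(2x)\le2L_{n'}(x)$. Also $J_n\le2J_{n'}$, because for $n'<w(y)\le n$
\[
w(y)P\{|\xi|>xy\}\le2n'P\{|\xi|>xw^{-1}(n')\}.
\]
Lemma \ref{l4} now gives the lower bound.

For the last assertion, convolve the map $G$ in the proof of Lemma \ref{l4} with a smooth probability density supported in $\eta K$, $\eta<R$. The new map is $1$-Lipschitz, is bounded by $R$ and vanishes on $RK$, so that proof applies to it. It tends to $G$ uniformly as $\eta\to0$, and Fatou's lemma gives the same bound.
\end{proof}

When the number of terms in the noise is unrestricted, the factor $C^q$ can be removed. Put
\[
\Lambda(x)=\sup_{y\ge1}w(y)L_\infty(xy).
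\]

\begin{thm}\label{t2}
There are absolute constants $c,C>0$ such that for every law of $\xi$, all $q\ge1$ and $R>0$,
\[
c\min\{1,\Lambda(C\beta_1R)\}\le\Pi_\infty(R)\le\Lambda(c\beta_0R).
\]
\end{thm}

\begin{proof}
The lower bound follows from Lemma \ref{l4} and \eqref{low}, in which $m$ and $y$ are now arbitrary. For $A\ge1$ we have $w(Ay)\ge A^qw(y)$, and hence $A^q\Lambda(x)\le\Lambda(x/A)$. Since $H_\infty\le2\Lambda$, it follows that $C^qH_\infty(x)\le\Lambda(x/(2C))$. Now apply Theorem \ref{t1}.
\end{proof}

\begin{exm}
Let $q\ge3$. If $\xi$ is strictly sub-Gaussian with unit variance, as in \cite{IO}, then $L_\infty(x)\le2e^{-x^2/2}$. So $\Lambda(x)\le2e^{-x^2/2}$ for $x\ge\sqrt q$.

If $\xi$ has density $e^{-|x|}/2$, then $E\exp\{\frac12\sum b_k\xi_k\}=\prod(1-b_k^2/4)^{-1}\le4/3$ for $\|b\|\le1$. Thus $e^{-x}\le L_\infty(x)\le3e^{-x/2}$. It follows that $\Lambda(x)\le3e^{-x/2}$ for $x\ge2q$, while $\Lambda(x)\ge2^qe^{-2x}\ge1$ for $x\le q/3$. For these errors the worst-case normed deviation is of order $q$, against at most $\sqrt q$ in the sub-Gaussian case.
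\end{exm}

\section{Consistency, rates, and the case of a stationary noise}\label{s3}

We need two facts about $L_\infty$. First, if $L_\infty(x)\to0$ as $x\to\infty$, then the sums $n^{-1/2}\sum_{k\le n}\xi_k$ are bounded in probability. By the converse to the central limit theorem \cite[Section 10.1]{LT}, this forces $E\xi=0$ and $E\xi^2<\infty$.

Second, let $E\xi=0$, $E\xi^2<\infty$ and $\|b\|\le1$. The Fuk--Nagaev inequality \cite{FN} states that for $x,p>0$
\[
P\Big\{\Big|\sum_kb_k\xi_k\Big|>x\Big\}\le\sum_kP\{|b_k\xi|>x/p\}+2\big(ep\,E\xi^2/x^2\big)^p .
\]
So for such $\xi$ and $p\ge2$,
\begin{equation}\label{fn}
P\{|\xi|>y\}=O(y^{-p})\quad\text{implies}\quad L_\infty(x)=O(x^{-p}).
\end{equation}

\begin{cor}\label{c1}
For a given $q$ and a given law of $\xi$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] The l.s.e.\ is weakly consistent in every model on $[0,\infty)$ that satisfies {\bf R} and {\bf N} for all large $T$, with constants independent of $T$ and with $s_T^{-1}\to0$.
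\item[\rm(b)] $\Pi_\infty(R)\to0$ as $R\to\infty$.
\item[\rm(c)] $\Pi_\infty(R)=O(R^{-\max(q,2)})$.
\item[\rm(d)] $E\xi=0$, $E\xi^2<\infty$ and $\sup_{y\ge1}w(y)P\{|\xi|>y\}<\infty$.
\end{enumerate}
If they fail, the l.s.e.\ is inconsistent in some discrete model of the kind described in {\rm(a)}.
\end{cor}

\begin{proof}
Let (d) hold and put $p=\max(q,2)$. For $x\ge1$ we have $w(xy)\ge x^pw(y)$, so $J_\infty(x)\le x^{-p}J_\infty(1)$. With \eqref{fn} and Theorem \ref{t1} this gives (c), and (c) implies (b). If (b) holds, then $H_\infty(x)\to0$ by Theorem \ref{t1}. This gives (d), since $w(xy)/w(y)$ is bounded in $y$ for fixed $x\ge1$.

By Lemma \ref{l4}, (b) is equivalent to $M_\infty(x)\to0$. This property does not involve $c_0,c_1,d_0$. Hence (b) implies (a).

Suppose that (b) fails, so that $M_\infty(x)>2\alpha>0$ for all $x$. Let $\Theta=\{\|\tau\|<3\}$, $\theta=0$ and $d_0=1$. We build one discrete model, block by block. The $i$th block starts with $q$ observations whose regression functions are $\tau_1,\dots,\tau_q$. Let $Y_i$ be the oscillation over $\Theta^c$ of the sum of squares formed from all observations up to this point. Choose $x_i$ with $P\{Y_i+1\le2x_i\}\ge1/2$. Then choose $m$ and $F\in\F_m$ with $P\{\max_K\sum_k\xi_kF_k>x_i\}>\alpha$. Complete the block by $m$ observations with regression functions $F_k(\chi(\tau))$.

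Apart from a constant, these observations add to the sum of squares a function that vanishes on $2K$. With probability greater than $\alpha$, independently of $Y_i$, this function is somewhere less than $1-2x_i$. So at the end of every block $P\{\|\theta_T\|>2\}\ge\alpha/2$. On the other hand, for $T$ in the $i$th block, $i\ge2$, condition {\bf R} holds with $c_0=1/2$, $c_1=2$ and $s_T$ equal to $\sqrt i$ times the identity. Thus (a) fails.
\end{proof}

\begin{rem}
Zero mean and finite variance therefore suffice only for $q=1$. For example, let $\xi$ be symmetric, let $|\xi|=e^{j^3}$ with probability $j^{-2}e^{-2j^3}$ for $j\ge1$, and let $\xi=0$ otherwise. Then $E\xi^2<\infty$, but (d) fails for every $q\ge2$.

The inconsistency argument is unchanged if an observation with regression function $\|\tau\|$ is put in front of the first block. With these errors, the resulting model meets the Lipschitz, identifiability and variance hypotheses under which consistency is asserted in \cite[Proposition 3.1]{Ja}. That proposition therefore needs an additional assumption.
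\end{rem}

Below the threshold of Corollary \ref{c1}, Theorem \ref{t1} gives the exact loss in the rate.

\begin{cor}\label{c2}
Let $E\xi=0$ and $P\{|\xi|>y\}\asymp y^{-p}$ for $y\ge1$, where $p>2$. Then, uniformly in $R\ge1$ and $2q\le n<\infty$,
\[
\Pi_n(R)\asymp\min\big\{1,\ n^{(1-p/q)_+}R^{-p}\big\}.
\]
The implied constants depend on $q,c_0,c_1,d_0$ and the law of $\xi$.
\end{cor}

\begin{proof}
The supremum of $w(y)y^{-p}$ over $1\le y\le w^{-1}(n)$ is of order $n^{(1-p/q)_+}$. Hence $J_n(x)\asymp n^{(1-p/q)_+}x^{-p}$ for $x$ bounded away from zero. Now use \eqref{fn} and Theorem \ref{t1}.
\end{proof}

For such errors, with $n$ observations and the classical normalization by $\sqrt n$, the worst-case error of the l.s.e.\ has order $n^{-1/2}$ if $p\ge q$. If $2<p<q$, it has order $n^{-1/2+1/p-1/q}$.

We turn to stationary noise of the type considered in \cite{IO}. Let $E\xi=0$, $E\xi^2=1$, let $\psi\in L_2(\R)$ be real and nonzero, and let $(\varphi_k)$ be an orthonormal basis of $L_2(\R)$. The process
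\begin{equation}\label{stat}
\varepsilon(t)=\sum_k\xi_k\int_\R\psi(t-s)\varphi_k(s)\,ds
\end{equation}
is stationary in the wide sense. Its spectral density $f(\lambda)=(2\pi)^{-1}|\int\psi(t)e^{-i\lambda t}dt|^2$ does not depend on the basis.

\begin{cor}\label{c3}
Fix $\psi$ with $f_0=\operatorname{ess\,sup}f<\infty$. Then Theorem \ref{t2} holds with $d_0=2\pi f_0$ when the supremum in $\Pi_\infty$ is restricted to the noises \eqref{stat}, the basis being arbitrary.
\end{cor}

\begin{proof}
Put $e_k=\psi*\varphi_k$ and $\Psi g(s)=\int\psi(t-s)g(t)\,dt$. Since $\sum_k\|e_k\|_T^2=T\int\psi^2$, the series converges in mean square in $L_2[0,T]$. For $g$ supported in $[0,T]$, the identities of Parseval and Plancherel give
\[
\sum_k\langle g,e_k\rangle_T^2=\int(\Psi g)^2ds=\int f(\lambda)\Big|\int e^{i\lambda t}g(t)\,dt\Big|^2d\lambda\le d_0\|g\|_T^2 .
\]
So {\bf N} holds, and the upper bound follows.

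For the lower bound it is enough to arrange \eqref{coord} for each finite $n$. The symmetric set $\{f>3f_0/4\}$ has positive measure. Hence $\int(\Psi g)^2\ge\frac34d_0\int g^2$ on some $n$-dimensional space of real functions. Approximate its basis by compactly supported functions and shift them. For large $T$ we get an $n$-dimensional subspace of $L_2[0,T]$ on which $\int(\Psi g)^2\ge\frac12d_0\|g\|_T^2$.

Choose an orthonormal basis $g_1,\dots,g_n$ of this subspace in which the quadratic form $\int(\Psi g)^2$ is diagonal, with entries $\sigma_k^2$. The functions $\varphi_k=\Psi g_k/\sigma_k$ are orthonormal. Completing them to a basis of $L_2(\R)$, we obtain \eqref{coord}.
\end{proof}

\section{H\"older regression functions and the It\^o--Nisio series}\label{s4}

Let $0<\rho<1$. Define $\Pi^\rho$ in the same way as $\Pi_\infty$, with $\|s_T(\tau-\tau')\|^{2\rho}$ in place of $\|s_T(\tau-\tau')\|^2$ on both sides of {\bf R}. A signal with a jump at an unknown point has $q=1$ and $\rho=1/2$. In this section constants may depend on $q$ and $\rho$.

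Let $\F^\rho$ be the set of maps $F\colon K\to\R^n$, with any finite $n$, such that $F(0)=0$ and $\|F(u)-F(v)\|\le\|u-v\|^\rho$. Define $M^\rho$ in the same way as $M_\infty$, using these maps. Put
\[
J^\rho(x)=\sup_{F\in\F^\rho}\sum_kP\{h_k|\xi|>x\},\qquad\nu(y)=\sup_{z\ge y}z^2P\{|\xi|>z\}.
\]
The case $q=2\rho$, that is, $q=1$ and $\rho=1/2$, is governed by the condition
\begin{equation}\label{IN}
\int_1^\infty\nu(y)\,\frac{\ln y}y\,dy<\infty .
\end{equation}
We have $y^2P\{|\xi|>y\}\le\nu(y)\le E\xi^21_{\{|\xi|>y\}}$. So \eqref{IN} follows from $E\xi^2\ln_+^2|\xi|<\infty$ and implies $E\xi^2\ln_+|\xi|<\infty$. It is equivalent to the latter if $y^2P\{|\xi|>y\}$ is eventually nonincreasing.

The next proof borrows two devices from the theory of orthogonal series \cite{KS}: the Rademacher--Menshov decomposition and Tandori's doubly exponential blocks.

\begin{lemma}\label{l5}
Let $E\xi^2<\infty$. Then the following holds as $x\to\infty$.

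{\rm(i)} If $q<2\rho$, then $J^\rho(x)\to0$.

{\rm(ii)} If $q>2\rho$, then $J^\rho(x)\to0$ when $E|\xi|^{q/\rho}<\infty$, and $J^\rho\equiv\infty$ otherwise.

{\rm(iii)} Let $q=2\rho$. If \eqref{IN} holds, then $J^\rho(x)=o(x^{-2})$. If it fails, then $J^\rho\equiv\infty$. More precisely, there are then $p_k\in L_2[0,1]$ such that $\sum_k\langle g,p_k\rangle_1^2\le\langle g,g\rangle_1$ for all $g$, and the numbers $h_k=\max_{0\le t\le1}|\int_0^tp_k|$ satisfy $\sum_kP\{h_k|\xi|>x\}=\infty$ for every $x$.
\end{lemma}

\begin{proof}
Let $F\in\F^\rho$. Take $2^{-j}$-nets $U_j$ of $K$ with at most $C2^{jq}$ points, where $U_0=\{0\}$. Link each point of $U_j$ to a nearest point of $U_{j-1}$. Let $A_{jk}^2$ be the sum of the squared increments of $F_k$ over these links. Then
\[
\sum_kA_{jk}^2\le C2^{j(q-2\rho)},\qquad h_k\le2^{-\rho m}+\sum_{j=1}^mA_{jk}\quad(m\ge1).
\]
By Minkowski's inequality,
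\begin{equation}\label{rm}
\sum_{k:\ h_k>2^{1-\rho m}}h_k^2\le C\Big(\sum_{j=1}^m2^{j(q/2-\rho)}\Big)^2 .
\end{equation}

(i) Here \eqref{rm} gives $\sum_kh_k^2\le C$, so $J^\rho(x)\le Cx^{-2}E\xi^2$.

(ii) By \eqref{rm}, at most $Ch^{-q/\rho}$ heights exceed $h$. Hence $J^\rho(x)\le CE(|\xi|/x)^{q/\rho}$.

Conversely, let $F^{(j)}$ be the map \eqref{bump} with $y=2^j$ and $N=2^{jq}$. It satisfies $\|F^{(j)}(u)-F^{(j)}(v)\|\le\min\{\|u-v\|,2^{-j}\}$. Since $0<\rho<1$,
\[
\sum_{j\ge0}4^{j(1-\rho)}\min\{r,2^{-j}\}^2\le Cr^{2\rho},\qquad r>0 .
\]
So finitely many of the maps $c2^{j(1-\rho)}F^{(j)}$, written side by side, form an element of $\F^\rho$. Therefore $J^\rho(x)\ge\sum_j2^{jq}P\{|\xi|>Cx2^{j\rho}\}$. This series diverges if $E|\xi|^{q/\rho}=\infty$.

(iii) Put $y_l=2^{2^l}$, $l\ge0$. The function $\nu$ is bounded and nonincreasing, and it tends to zero. So \eqref{IN} is equivalent to $\sum_l4^l\nu(y_l)<\infty$.

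We have $P\{h|\xi|>x\}\le x^{-2}h^2\nu(x/h)$. By \eqref{rm}, the squares of the heights above $1/y_{l+1}$ sum to at most $C4^l$. Grouping the heights by the intervals $(1/2,1]$ and $(1/y_{l+1},1/y_l]$, we obtain
\[
J^\rho(x)\le Cx^{-2}\Big(\nu(x)+\sum_l4^l\nu(xy_l)\Big).
\]
Under \eqref{IN} this is $o(x^{-2})$ by dominated convergence.

Suppose that \eqref{IN} fails. Choose $\lambda_l\to\infty$ with $1\le\lambda_l\le2^l$ so slowly that $\sum_l4^l\nu(y_l)/\lambda_l^2=\infty$. Choose $z_l\ge y_l$ with $z_l^2P\{|\xi|>z_l\}\ge\nu(y_l)/2$. Put $N_l=\lceil(2^lz_l/\lambda_l)^2\rceil$, so that $N_l\ge y_{l+1}$, and define
\[
p_{lj}(t)=N_l^{-1/2}\sum_{y_l\le m<y_{l+1}}\sin2\pi m(t-j/N_l),\qquad1\le j\le N_l .
\]
The frequencies in this sum are distinct modulo $N_l$. By the discrete Parseval identity, $\sum_j\langle g,p_{lj}\rangle_1^2$ is at most the sum of the squared moduli of the Fourier coefficients of $g$ at these frequencies. Summing over $l$ gives the required inequality for the system $(p_{lj})$.

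Up to an additive constant, the primitive of $p_{lj}$ is $-(2\pi)^{-1}N_l^{-1/2}\sum_mm^{-1}\cos2\pi m(t-j/N_l)$. The last sum has mean zero, and at $t=j/N_l$ it is at least $2^l\ln2$. Hence $h_{lj}\ge c2^lN_l^{-1/2}\ge c\lambda_l/z_l$. For fixed $x$ and all large $l$ it follows that
\[
\sum_jP\{h_{lj}|\xi|>x\}\ge N_lP\{|\xi|>z_l\}\ge\frac{4^l\nu(y_l)}{2\lambda_l^2},
\]
and the sum over $l$ diverges. Finally, any finite number of the functions $u\mapsto\int_0^{|u|}p_{lj}$ form an element of $\F^{1/2}$. So $J^\rho\equiv\infty$.
\end{proof}

\begin{thm}\label{t3}
Let $0<\rho<1$. Then $\Pi^\rho(R)\to0$ as $R\to\infty$ if and only if $E\xi=0$, $E\xi^2<\infty$ and, in addition,
\[
\eqref{IN}\text{ holds if }q=2\rho,\qquad\qquad E|\xi|^{q/\rho}<\infty\text{ if }q>2\rho .
\]
\end{thm}

\begin{proof}
We first show that
\begin{equation}\label{red}
\tfrac12M^\rho(12\beta_1R^\rho)\le\Pi^\rho(R)\le M^\rho(\beta_0R^\rho/7).
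\end{equation}
For the upper bound, repeat the proof of Lemma \ref{l4} with $\Gamma(z)=R^{-\rho}\|z\|^{2\rho}\Delta(Rz^*)$. Inequality \eqref{inv} holds with each Euclidean norm raised to the power $\rho$, because $\|z\|^\rho-\|v\|^\rho\le\|z-v\|^\rho$. If $\|\hat u\|\ge R$, then $\langle\varepsilon,\Gamma(R\hat u^*)\rangle_T\ge c_0R^\rho/2$.

For the lower bound, let $F\in\F^\rho$ have $n$ coordinates. Take $\varepsilon=\sqrt{d_0}\sum_{k\le n}\xi_kg_k$ with orthonormal $g_k$. By Schoenberg's theorem \cite{Sc}, there is a map $\kappa$ of $\R^q$ into the orthogonal complement of the $g_k$ such that $\kappa(0)=0$ and $\|\kappa(\tau)-\kappa(\tau')\|_T=\|\tau-\tau'\|^\rho$. With $\Theta,\theta,s_T,\gamma$ as in Lemma \ref{l4}, put
\[
G(\tau)=R^\rho F(\chi(\tau/R)),\qquad a(\cdot,\tau)=\sqrt{c_0}\,\kappa(\tau)+\gamma\sum_kG_k(\tau)g_k .
\]
This model is admissible, and
\[
Q_T(\tau)-Q_T(0)=c_0\|\tau\|^{2\rho}+\gamma^2\|G(\tau)\|^2-2\gamma\sqrt{d_0}\sum_k\xi_kG_k(\tau).
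\]
The right-hand side is nonnegative on $RK$. It is negative somewhere in $3RK$ if $\max_K\sum_k\xi_kF_k>12\beta_1R^\rho$. Using the better of $F$ and $-F$, we get \eqref{red}.

Next apply Lemma \ref{l1} with the metric $\|u-v\|^\rho$, as in the proof of Theorem \ref{t1}. The rescaled maps $z\mapsto(F(v+r^{1/\rho}z)-F(v))/r$ belong to $\F^\rho$, so
\begin{equation}\label{Mrho}
M^\rho(5x)\le C\big(L_\infty(x)+J^\rho(x)\big).
\end{equation}
Sufficiency follows from \eqref{red}, \eqref{Mrho}, Lemma \ref{l5} and Chebyshev's inequality.

Conversely, let $\Pi^\rho(R)\to0$. Then $M^\rho(x)\to0$ by \eqref{red}. The maps $F(u)=\|u\|^\rho b$ show that $L_\infty\le M^\rho$. Hence $E\xi=0$ and $E\xi^2<\infty$. When $M^\rho(x)<1/16$, Lemma \ref{l2} gives $J^\rho(4x)\le1$. The remaining conditions now follow from Lemma \ref{l5}.
\end{proof}

We finish with the process that drives the noise in \cite{IO}:
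\begin{equation}\label{W}
W(t)=\sum_{k=1}^\infty\xi_k\int_0^t\varphi_k(s)\,ds,\qquad t\ge0,
\end{equation}
where $(\varphi_k)$ is an orthonormal basis of $L_2(\R_+)$. If $E\xi=0$ and $E\xi^2=1$, the series converges in mean square for each $t$, and $W$ has the covariance of the Wiener process. For Gaussian $\xi$, It\^o and Nisio \cite{IN} proved uniform convergence in an arbitrary basis. For the trigonometric series $\sum_k\xi_ke^{2\pi ikt}/k$, Talagrand \cite{Ta} found the exact condition on $\xi$, which is much weaker than finite variance. For arbitrary bases finite variance is not enough.

\begin{thm}\label{t4}
Let $E\xi=0$ and $E\xi^2=1$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] For every orthonormal basis, the series \eqref{W} almost surely converges uniformly on bounded intervals.
\item[\rm(b)] For every orthonormal basis, $W$ has a continuous modification.
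\item[\rm(c)] Condition \eqref{IN} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Let (c) hold, and take $q=1$, $\rho=1/2$. Write $\xi$ as the sum of a bounded centred r.v.\ and a centred r.v.\ of arbitrarily small variance. The inequalities of Hoeffding and Chebyshev then show that $L_\infty(x)=o(x^{-2})$. By \eqref{Mrho} and Lemma \ref{l5}(iii), $M^{1/2}(x)=o(x^{-2})$.

Let $V$ be the sum of the terms of \eqref{W} with $m<k\le n$. By Bessel's inequality, for $t\ge0$ and $\eta>0$ the functions $u\mapsto\eta^{-1/2}\int_t^{t+\eta|u|}\varphi_k$, $m<k\le n$, form an element of $\F^{1/2}$. So for $\alpha>0$,
\[
P\Big\{\max_{[0,T]}|V|>2\alpha\Big\}\le\Big(\frac T\eta+1\Big)M^{1/2}\Big(\frac\alpha{\sqrt\eta}\Big)+\sum_{0\le j\le T/\eta}P\{|V(j\eta)|>\alpha\}.
\]
The first term tends to zero with $\eta$ and does not depend on $m,n$. For fixed $\eta$, the second tends to zero as $m,n\to\infty$. Thus \eqref{W} converges in probability in $C[0,T]$. For series of independent random elements of a separable Banach space, convergence in probability implies almost sure convergence \cite{IN}. This proves (a), and (a) implies (b).

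Suppose that (c) fails, and take the functions $p_k$ of Lemma \ref{l5}(iii). We extend them by Schur's classical argument. Their Gram matrix $A$ satisfies $0\le A\le I$ as an operator in $\ell_2$. So $I-A$ is the Gram matrix of a sequence in $L_2[1,2]$. Adding this sequence to $(p_k)$ gives an orthonormal system on $[0,2]$, which we complete to a basis of $L_2(\R_+)$.

For this basis, apply Lemma \ref{l2} on the rational points of $[0,1]$. For every $x\ge2$ it shows that the supremum of $|W|$ over these points exceeds $x$ with probability at least $1/16$. So this supremum is infinite with positive probability, and (b) fails.
\end{proof}

\end{document}
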